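# The Square-Root Law for Optimal Adaptive Experiments under Nonstationary Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how to experiment optimally when arms' rewards vary over time and the goal is to deploy the arm that is best on average. In a Gaussian model that allows day-of-week effects, continuous drift, correlated arms and long delays, we find the exact leading constant of the smallest Bayesian simple regret that any adaptive rule can attain. Under day-of-week effects or drift, one simple rule attains it: sample each arm in proportion to the *square root* of its posterior chance of tying for first place. The rule needs neither the horizon nor the future contexts. For independent arms it also satisfies a dimension-free finite-sample bound for every context order and delay. Deconfounded Thompson sampling, which is asymptotically optimal for i.i.d. contexts, turns out to be inefficient once confounding is present. In a week-long experiment it can lose a factor polynomial in the number of arms. Under persistent drift, the ratio of its regret to that of a uniformly randomized trial tends to infinity.

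## 1 Paper Summary

An adaptive experiment saves samples by neglecting arms that look poor. When rewards vary over time, this neglect cannot be undone. An arm that recovers on Friday can no longer be measured on Monday.

Anonymous [2021] formalized this tension and proposed *deconfounded Thompson sampling* (DTS), which Qin and Russo [2022] developed further. DTS has two guarantees. For contexts in arbitrary order, its regret bound resembles that of uniform randomization. For i.i.d. contexts, it is asymptotically optimal. Neither guarantee says how much adaptivity can achieve when the confounding is actually there, or which rule achieves it. We answer both questions.

**Example 1 (A week-long experiment).** *An experiment with $k$ arms spends $T/7$ periods on each day of the week. On day $s$, arm $i$ has mean reward $\theta_{i,s}=\theta_i^{\rm arm}+\lambda\theta^{\rm idio}_{i,s}$, where all effects are independent standard normals and $\lambda>0$. Observations have noise variance $\sigma^2$. The goal is to select the arm with the best weekly average.*

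For $\lambda=1$, our results give the following comparison. Regret is measured in units of $\kappa\sigma^2/T$, where $\kappa$ depends only on the prior. We let $T\to\infty$ first and then take $k$ large.

| Rule | Bayesian simple regret |
|---|---|
| Uniform randomization | $k$ |
| DTS | at least a constant times $k$ |
| Best possible rule, and the rule proposed here | $k^{3/5+o(1)}$ |

### 1.1 A Model of Large Nonstationary Experiments

We use the linear Gaussian model of Anonymous [2021], allowing correlated arms and infinite-dimensional contexts. Mean rewards can therefore follow a Gaussian process in time. For the asymptotic results, the calendar is fixed and the traffic $T$ grows. Nonstationarity and delay then survive in the limit.

The closest efficiency result concerns stationary Bernoulli arms. Komiyama et al. [2021] showed that the optimal Bayesian simple regret is of order $1/T$ and is governed by the prior density of ties for first place. Their upper and lower bounds differ by a factor of 4.8, and they conjectured that the upper bound is tight. The Gaussian counterpart of that conjecture is the one-day case of our result. Tie densities also govern stationary cumulative regret [Lai, 1987] and Bayesian sample complexity [Russo and Pacchiano, 2026]. Frequentist work on nonstationary identification treats adversarial rewards [Abbasi-Yadkori et al., 2018] or common shifts that leave the gaps between arms fixed [Zierahn et al., 2026].

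### 1.2 Failure of Probability Matching

The following informal calculation explains our results. In a large experiment, regret arises when two arms nearly tie. Let $\pi_i$ be the current probability that arm $i$ will be one of the two, so that $\sum_i\pi_i=2$. Giving arm $i$ a share $p_i$ of today's traffic leaves a permanent estimation variance proportional to $1/p_i$. Today's cost is thus $\sum_i\pi_i/p_i$.

Uniform allocation costs $2k$. Probability matching, $p_i\propto\pi_i$, *also* costs $2k$, because it neglects unlikely arms enough to cancel all of its gains. The minimum lies between the two rules, at $p_i\propto\sqrt{\pi_i}$.

DTS matches the probability of being best rather than of tying, and can do worse still. Che et al. [2024] observed in simulations built from nonstationary data that Thompson sampling variants often lose to uniform allocation. Our results show that this can happen with a correctly specified model.

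### 1.3 Square-Root Tie Sampling

We call the resulting rule *square-root tie sampling* (STS). It is a Neyman [1934] allocation in which arms are weighted by their relevance to the final decision. Square roots of the probability of being *best* have long been used as a stabilizing heuristic in clinical trials [Thall and Wathen, 2007]. Kasy and Sautmann [2021] use another concave transformation of that probability. Our theory identifies the probability to transform and a setting in which the exponent $1/2$ is exactly optimal.

### 1.4 Theoretical Results

1. *Inefficiency of DTS (Theorem 1).* With three or more arms and persistent drift, DTS misses the $1/T$ rate that uniform randomization attains.
2. *Robustness (Theorem 2).* STS satisfies a finite-sample bound for every context order and delay. The bound decays like $1/T$, and it replaces $k$ by an effective number of arms.
3. *Exact optimality (Theorems 3 and 4).* In every environment in our model, the optimal constant is the value of a convex program. For block effects and drift we solve the program in closed form and show that STS attains it.

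Optimality here is Bayesian, for a fixed horizon, with a correct Gaussian prior. This criterion differs from the frequentist stopping criterion under which DTS is optimal for i.i.d. contexts.

## A Problem Formulation

There are $k\ge2$ arms, and contexts lie in $\mathbb X=\mathbb R^d$ or $\ell^2$. The parameter $\theta=(\theta^{(1)},\dots,\theta^{(k)})$ is Gaussian. Its mean lies in $\mathbb X^k$, and its covariance $\Sigma$ is bounded with a bounded inverse. In $\ell^2$, the variables $\langle\theta^{(i)},y\rangle$ are mean-square limits.

Given a population vector $X_{\rm pop}\ne0$, arm $i$ has value $U_i=\langle\theta^{(i)},X_{\rm pop}\rangle$, and $I^*=\arg\max_iU_i$. We say the arms are *independent* if $\Sigma$ is block diagonal with a common block $\Sigma_1$. In that case we write $s_0^2=\operatorname{Var}(U_i)$. The arms are *i.i.d.* if, in addition, the prior mean is zero.

**Sequential learning.** The contexts $X_1,\dots,X_T$ are fixed, and rewards arrive after $L\ge1$ periods. An allocation rule maps the history $H_t=(I_{1:t-1},R_{1:t-L})$ to a probability vector $p_t$. The arm $I_t$ is drawn from $p_t$ and yields
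$$R_t=\langle\theta^{(I_t)},X_t\rangle+W_t,$$
where the $W_t\sim N(0,\sigma^2)$ are independent and $\sigma>0$. A rule may depend on $T$, $L$ and all the contexts.

**Performance measure.** After seeing $H^+=(I_{1:T},R_{1:T})$, the experimenter selects the arm $\hat I$ with the highest posterior mean. The simple regret is $\Delta_T=U_{I^*}-U_{\hat I}$.

**Ties.** For a pair $e=\{i,j\}$ with $i<j$, let $h_e=U_i-U_j$, and let $\bar g_e$ be the prior density of $h_e$ at zero. Let $\mathbb P^e$ be the law of the experiment when the prior is conditioned on $h_e=0$. Let $A_e$ be the event that the arms in $e$ have the two highest values. Define
$$\kappa=\sum_e\bar g_e\,\mathbb P^e(A_e),\qquad \mathbb Q=\kappa^{-1}\sum_e\bar g_e\,\mathbb P^e(\,\cdot\cap A_e).$$
Thus $\mathbb Q$ describes the experiment given a tie for first place. Under $\mathbb Q$ we write $J$ for the tied pair, which is a function of $\theta$.

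**Large experiments.** The asymptotic results fix a context path $x:[0,1]\to\mathbb X$ that is Hölder continuous of order $1/2$ on each of finitely many intervals. We set
$$X_t=T\int_{(t-1)/T}^{t/T}x(u)\,du,\qquad L/T\to\ell\in[0,1].$$
We assume that the population is a reweighting of the contexts seen in the experiment, meaning that
$$\mathcal W=\Big\{a\in L^2[0,1]:\int_0^1a(u)x(u)\,du=X_{\rm pop}\Big\}\ne\emptyset .$$

Let $\mathbb X_u$ be the closed span of $\{\int_0^{u'}x:u'\le u\}$, with $\mathbb X_u=\{0\}$ for $u\le0$. Let $\mathcal F_u$ be generated by the variables $\langle\theta^{(i)},y\rangle$ with $i\in[k]$ and $y\in\mathbb X_u$. It records all mean rewards up to calendar time $u$. The time
$$u^*=\inf\{u:X_{\rm pop}\in\mathbb X_u\}$$
is when the values become identifiable. For $u<u^*$, the vector $U$ has a nonsingular covariance given $\mathcal F_u$. For $u>u^*$, it is $\mathcal F_u$-measurable.

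Two classes of environments will have closed-form solutions.

- **Drift.** The set $\mathcal W$ has a single element $w$, and $\ell$ is arbitrary. Equivalently, the kernel $\langle x(u),x(u')\rangle$ is strictly positive definite on $L^2[0,1]$. Brownian and Ornstein–Uhlenbeck rewards are examples, with or without a constant arm effect.
- **Blocks.** The path is constant on each of $D$ equal intervals, its $D$ values are linearly independent, and $\ell\in\{0,1/D,\dots,1\}$. Here $w$ denotes the element of $\mathcal W$ that is constant on blocks. The other elements are the functions with the same block integrals. Example 1 has $D=7$, $w\equiv1$ and $u^*=6/7$.

## B Square-Root Tie Sampling

In period $t$, STS computes $\pi_{t,i}=\mathbb Q(i\in J\mid H_t)$ and draws an arm with probabilities
$$p_{t,i}=\frac{\sqrt{\pi_{t,i}+1/t}}{\sum_j\sqrt{\pi_{t,j}+1/t}}.\tag{1}$$
The term $1/t$ provides a vanishing amount of forced exploration. Like DTS, the rule uses past contexts for inference and ignores the current one.

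**Efficient computation.** Let $\alpha_{t,i}=\mathbb P(I^*=i\mid H_t)$, viewed as a function of the posterior means $m_1,\dots,m_k$ of the values. By (7) and the proof of Lemma 1 below, $\pi_{t,i}$ equals $\partial\alpha_{t,i}/\partial m_i$, normalized to sum to two. For independent arms, each derivative is a one-dimensional integral.

**Notable features.** We will use three inequalities:
$$p_{t,i}\ge\frac1{k\sqrt{2t}},\qquad \frac{\pi_{t,i}}{p_{t,i}^2}\le2k^2,\qquad 4\le\sum_i\frac{\pi_{t,i}}{p_{t,i}}\le2k.\tag{2}$$
The first two hold because the denominator in (1) is at most $k\sqrt2$. The lower bound in the third follows from Cauchy–Schwarz and $\sum_i\sqrt{\pi_{t,i}}\ge2$. The upper bound is Chebyshev's sum inequality, since $\sqrt{\pi+1/t}$ and $\pi/\sqrt{\pi+1/t}$ both increase with $\pi$.

## C Failure of Deconfounded Thompson Sampling

DTS draws arms from $\alpha_t$ until two distinct arms appear. It plays the first with probability $\beta_t$ and the second otherwise. We allow any tuning with $\beta_t\ge\beta>0$. This includes the fair coin of Anonymous [2021] and the choice $\beta_t=1$ of Qin and Russo [2022].

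**Theorem 1.** *Suppose there are $k\ge3$ i.i.d. arms, $\ell=0$ and $w\equiv1$. DTS satisfies the following.*

1. *In every drift environment with $u^*=1$, including Brownian and Ornstein–Uhlenbeck rewards, $T\,\mathbb E[\Delta_T]\to\infty$.*
2. *In Example 1 with $k$ fixed, $\liminf_TT\,\mathbb E[\Delta_T]\ge c_k\kappa\sigma^2/\lambda$ for all small $\lambda$, where $c_k>0$.*
3. *In Example 1 with $\lambda$ fixed, $\liminf_TT\,\mathbb E[\Delta_T]\ge c_\lambda k\kappa\sigma^2$ for all large $k$, where $c_\lambda>0$.*

In all three cases, uniform randomization has $T\,\mathbb E[\Delta_T]\to k\kappa\sigma^2$, by Theorem 4. DTS can therefore be worse than a nonadaptive trial by an arbitrarily large factor. The loss comes from rare reversals, and we make no claim about how quickly the limits are approached.

## D Result 1: Robustness to Delay and Confounding

Define the *effective number of arms* under STS by
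$$K_t=\tfrac12\,\mathbb E_{\mathbb Q}\sum_i\pi_{t,i}/p_{t,i}.$$
By (2), $2\le K_t\le k$.

**Theorem 2.** *Suppose the arms are independent, and let $\sigma_t^2=\sigma^2+X_t^\top\Sigma_1X_t$. For every horizon, context sequence and delay, STS satisfies*
$$\mathbb E[\Delta_T]\le\frac{\sqrt{2\log k}}{s_0}\;X_{\rm pop}^\top\Big(\Sigma_1^{-1}+\sum_{t=1}^T\frac{X_tX_t^\top}{\sigma_t^2K_t}\Big)^{-1}X_{\rm pop}.\tag{3}$$

To compare with earlier bounds, let $V=X_{\rm pop}^\top(\Sigma_1^{-1}+\sigma^{-2}\sum_tX_tX_t^\top)^{-1}X_{\rm pop}$ and $\gamma=\max_t\sigma_t^2/\sigma^2$. The quadratic form in (3) is at most $\min\{s_0^2,\gamma kV\}$. Hence
$$\mathbb E[\Delta_T]\le\sqrt{2\log k}\,\min\big\{\sqrt{\gamma kV},\ \gamma kV/s_0\big\}.$$
The first term recovers the $\tilde O(\sqrt{kV})$ guarantee known for DTS, with no logarithm of $d$ or $T$. The second gives the rate $1/T$ whenever $V=O(1/T)$. By Theorem 1, DTS satisfies no bound of the second kind.

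## E Result 2: Adaptivity and Asymptotic Optimality

### E.1 The Optimal Constant

If an arm receives a share $q(u)$ of the traffic at time $u$, its normalized estimation variance is
$$S(q)=\inf_{a\in\mathcal W}\int_0^1\frac{a^2}{q}=\sup_{y\in\mathbb X}\Big\{2\langle y,X_{\rm pop}\rangle-\int_0^1q\,\langle y,x\rangle^2\Big\},\tag{4}$$
where $0/0=0$. This is the usual duality of optimal design [Elfving, 1952]. The inequality $\ge$ follows from $a^2/q\ge2ab-qb^2$ with $b=\langle y,x\rangle$. Conversely, if the supremum is finite, the Riesz theorem in $L^2(q\,du)$ gives a function $b$ with $qb\in\mathcal W$ and $\int qb^2$ equal to the supremum.

An *allocation process* is a measurable map from $(\theta,u)$ to a probability vector $p(u)$. It is *admissible* if $p(u)$ is $\mathcal F_{u-\ell}$-measurable, up to $\mathbb Q$-null sets, for almost every $u$. Define the convex functional and its optimal value
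$$\Psi(p)=\mathbb E_{\mathbb Q}\sum_{i\in J}S(p_i),\qquad\Psi^*=\inf_{p\text{ admissible}}\Psi(p).$$

**Theorem 3.** *In every large-experiment environment of Section A,*
$$\lim_{T\to\infty}\ T\inf_{\rm rules}\mathbb E[\Delta_T]=\tfrac12\kappa\sigma^2\Psi^*.$$

### E.2 STS Attains the Optimal Constant

Let $\pi_i(u)=\mathbb Q(i\in J\mid\mathcal F_u)$ and
$$K(u)=\tfrac12\,\mathbb E_{\mathbb Q}\Big(\sum_i\sqrt{\pi_i(u)}\Big)^2 .$$
This function takes values in $[2,k]$ and equals 2 after $u^*$. It is nonincreasing by Jensen's inequality.

**Theorem 4 (Square-root law).** *In every drift or block environment, both STS and the Bayes-optimal rule satisfy*
$$T\,\mathbb E[\Delta_T]\ \longrightarrow\ \kappa\sigma^2\int_0^1w(u)^2K(u-\ell)\,du.\tag{5}$$
*In every environment of Section A, the right side of (5) bounds $\limsup_TT\,\mathbb E[\Delta_T]$ under STS for each $w\in\mathcal W$. Under uniform randomization, $T\,\mathbb E[\Delta_T]\to k\kappa\sigma^2\min_{a\in\mathcal W}\int a^2$.*

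Adaptivity thus replaces $k$ by a weighted time average of $K$, and delay shifts that curve. STS is never asymptotically worse than uniform randomization. With one block and $\ell=0$, the constant is $2\kappa\sigma^2$.

### E.3 The Value of Adaptivity with Many Arms

**Proposition 1.** *Suppose the arms are i.i.d. and $\mathcal F_u$ explains a fixed fraction $r\in(0,1)$ of the variance of each $U_i$. As $k\to\infty$,*
$$K(u)=k^{\frac{2-2r}{2-r}+o(1)}.\tag{6}$$

In Example 1, the first day explains the fraction $r=(1+\lambda^2/7)/(1+\lambda^2)$. For $\lambda=1$ this is $4/7$, and the exponent is $3/5$. Since $K$ is nonincreasing, this gives the last row of the table in Section 1.

## F Proofs

Constants $c,C>0$ do not depend on $T$. Posterior quantities are computed under $\mathbb P$ unless another measure is named.

### F.1 Regret and Ties

A *data set* $\mathcal D$ is a finite list of linear measurements of $\theta$ with independent Gaussian noise, each chosen using only earlier ones and independent randomness. It may also record choices already made about later measurements. Given $\mathcal D$, the parameter and the noise variables are Gaussian. Their covariance is the same as if the measurements had been fixed in advance.

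Write $m_i(\mathcal D)$ for the posterior mean of $U_i$. Write $s_e^2(\mathcal D)$ for the posterior variance of $h_e$, and $g_e(\mathcal D)$ for its posterior density at zero. Set
$$\rho_e(\mathcal D)=g_e(\mathcal D)\,\mathbb P^e(A_e\mid\mathcal D),\qquad \rho_i=\sum_{e\ni i}\rho_e .$$
For every $\mathcal D$-measurable $G\ge0$, Bayes' rule gives
$$\mathbb E[g_e(\mathcal D)G]=\bar g_e\,\mathbb E^e[G],\qquad\mathbb E[\rho_e(\mathcal D)G]=\kappa\,\mathbb E_{\mathbb Q}[G\mathbf 1\{J=e\}].\tag{7}$$
These identities also hold with $\mathcal F_u$ in place of $\mathcal D$ when $u<u^*$.

Let $\operatorname{top}(z)$ be the pair of indices of the two largest coordinates of $z$. Under $\mathbb P^e$, almost surely no third arm has the same value as the pair $e$. Therefore, with convergence in $\mathbb P^e$-probability,
$$\hat U_T\to U\quad\Longrightarrow\quad\mathbf 1\{\operatorname{top}(\hat U_T)=e\}\to\mathbf 1_{A_e}.\tag{8}$$

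Finally, define the posterior regret and its two-arm version:
$$\Delta(\mathcal D)=\mathbb E[\max_iU_i\mid\mathcal D]-\max_im_i,\qquad\Delta^e(\mathcal D)=\mathbb E[\max_{i\in e}U_i\mid\mathcal D]-\max_{i\in e}m_i .$$

**Lemma 1.** *For any data set, with $\hat e=\operatorname{top}(m)$,*
$$\Delta\le\mathbb E[U_{I^*}-m_{I^*}\mid\mathcal D]=\sum_es_e^2\rho_e,\qquad\Delta^e\le s_e^2g_e,\qquad\Delta^{\hat e}\le\Delta\le\Delta^{\hat e}+\sum_{e\ne\hat e}s_e^2\rho_e .$$

*Proof.* Condition on $\mathcal D$ throughout, and let $\alpha_i=\mathbb P(I^*=i)$. Differentiating this Gaussian orthant probability gives $\partial\alpha_i/\partial m_j=-\rho_{\{i,j\}}$ for $j\ne i$, and $\partial\alpha_i/\partial m_i=\rho_i$. Gaussian integration by parts gives
$$\mathbb E[(U_j-m_j)\mathbf 1\{I^*=i\}]=\sum_l\operatorname{Cov}(U_j,U_l)\,\partial\alpha_i/\partial m_l .\tag{9}$$
Taking $j=i$ and summing over $i$ proves the identity. The first inequality holds because $m_{I^*}\le\max_im_i$. The same argument for two arms gives $\Delta^e\le s_e^2g_e$.

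Let $I^\circ$ be the better arm in $\hat e$. Then $\Delta-\Delta^{\hat e}=\mathbb E[U_{I^*}-U_{I^\circ}]\ge0$. By the identity, this difference equals
$$\sum_es_e^2\rho_e-s_{\hat e}^2g_{\hat e}+\mathbb E[m_{I^*}-m_{I^\circ}].$$
Either $I^*=I^\circ$ or $I^*\notin\hat e$, so $m_{I^*}\le m_{I^\circ}$. Since $g_{\hat e}\ge\rho_{\hat e}$, the last claim follows. ∎

The next lemma produces the factor $1/2$ in both the lower and the upper bound. Let $\varphi(\cdot\,;v)$ be the $N(0,v)$ density.

**Lemma 2.** *Let $\mathcal D'$ extend $\mathcal D$, and suppose $h_e\mid\mathcal D\sim N(m,s^2)$. For a $\mathcal D$-measurable $v\in(0,s^2)$, put $\Lambda(v)=\frac12\int_0^v\varphi(m;s^2-y)\,dy$. Then*
$$\mathbb E\big[\Delta^e(\mathcal D')\mathbf 1\{s_e^2(\mathcal D')\le v\}\mid\mathcal D\big]\le\Lambda(v)\le\tfrac12v\,g_e(\mathcal D)\,(1-v/s^2)^{-1/2}.$$
*If $s_e^2(\mathcal D')\ge v$ almost surely and $v\le s^2/2$, then*
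$$\mathbb E[\Delta^e(\mathcal D')\mid\mathcal D]\ge\Lambda(v)\ge\tfrac12v\,g_e(\mathcal D)-Cv^2s^{-3}.$$

*Proof.* Condition on $\mathcal D$. Reveal the remaining measurements one at a time, and then reveal $h_e$. Each increment of the posterior mean of $h_e$ is conditionally centered Gaussian, with a variance known before that step. These variances sum to $s^2$.

Interpolating with independent Brownian bridges gives a Brownian motion $B$ on $[0,s^2]$, with $B(0)=m$ and $B(s^2)=h_e$. In the filtration of this construction, $\tau=s^2-s_e^2(\mathcal D')$ is a stopping time, and $B(\tau)=\mathbb E[h_e\mid\mathcal D']$. Moreover,
$$2\Delta^e(\mathcal D')=\mathbb E\big[|B(s^2)|-|B(\tau)|\,\big|\,\mathcal D'\big],\qquad2\Lambda(v)=\mathbb E|B(s^2)|-\mathbb E|B(s^2-v)|.$$
Both comparisons with $\Lambda(v)$ follow from optional stopping for the submartingale $|B|$. For the first, use the stopping time $\max\{\tau,s^2-v\}$. For the second, use $\tau\le s^2-v$.

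The bounds on $\Lambda$ follow from $\varphi(m;s^2-y)\le(1-y/s^2)^{-1/2}\varphi(m;s^2)$ and $|\partial_y\varphi(m;y)|\le Cy^{-3/2}$. ∎

**Lemma 3.** *Suppose $s_e^2(\mathcal D_T)\ge c/T$, and $\sum_i\operatorname{Var}(U_i\mid\mathcal D_T)=O(T^{-1/2})$ in $\mathbb P^e$-probability. Then $m(\mathcal D_T)\to U$ in $\mathbb P^e$-probability.*

*Proof.* Let $z=\mathbb E[h_e\mid\mathcal D_T]/s_e$, so that $g_e=\varphi(z;1)/s_e$. By (7), $\mathbb P^e(|z|>2\sqrt{\log T})\le CT^{-3/2}$. Under $\mathbb P^e$ and given $\mathcal D_T$, the variable $U_i$ is Gaussian with variance at most $\operatorname{Var}(U_i\mid\mathcal D_T)$. Its mean is within $|z|\operatorname{Var}(U_i\mid\mathcal D_T)^{1/2}$ of $m_i$. ∎

The first hypothesis holds in all our applications, because the posterior precision has norm $O(T)$.

### F.2 Proof of Theorem 2

We bound posterior variances with inverse propensity weights, an idea due to Qin and Russo [2022]. Fix an arm $i$, a vector $y$ and numbers $a_t$. Put
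$$c_t=a_t\mathbf 1\{I_t=i\}/p_{t,i},$$
and let $\|y\|_i^2$ be the prior variance of $\langle\theta^{(i)},y\rangle$. For a fixed design, the posterior variance is at most the error variance of any linear estimator. Hence, on every sample path,
$$\operatorname{Var}(\langle\theta^{(i)},y\rangle\mid H^+)\le\sigma^2\sum_tc_t^2+\Big\|y-\sum_tc_tX_t\Big\|_i^2 .$$
Given $\theta$, the variables $c_t-a_t$ are martingale differences. Therefore
$$\mathbb E\big[\operatorname{Var}(\langle\theta^{(i)},y\rangle\mid H^+)\,\big|\,\theta\big]\le\Big\|y-\sum_ta_tX_t\Big\|_i^2+\sum_ta_t^2\big(\sigma^2+\|X_t\|_i^2\big)\,\mathbb E[p_{t,i}^{-1}\mid\theta].\tag{10}$$
This bound does not require independent arms.

For independent arms, $s_e^2$ is the sum of the two arms' posterior variances. Also $\mathbb E_{\mathbb Q}\sum_{i\in J}p_{t,i}^{-1}=2K_t$. Lemma 1, (7) and (10) give
$$\mathbb E[\Delta_T]\le\kappa\,\mathbb E_{\mathbb Q}[s_J^2(H^+)]\le2\kappa\Big(\Big\|X_{\rm pop}-\sum_ta_tX_t\Big\|_i^2+\sum_ta_t^2\sigma_t^2K_t\Big).$$
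The minimum of the last bracket over $(a_t)$ is a posterior variance for observations with noise variances $\sigma_t^2K_t$. This is the quadratic form in (3). Finally, Lemma 1 with no data gives
$$2\kappa s_0^2\le\mathbb E\max_i(U_i-\mathbb EU_i)\le s_0\sqrt{2\log k}.\qquad∎$$

### F.3 The Lower Bound

**Proposition 2.** *For any sequence of rules, there is an allocation process $q$ such that*
$$\liminf_TT\,\mathbb E[\Delta_T]\ge\tfrac12\kappa\sigma^2\Psi(q).$$
*For almost every $u<u^*+\ell$, the vector $q(u)$ is $\mathcal F_{u-\ell}$-measurable. On that range, $q$ is a subsequential weak limit in $L^2(\mathbb Q\times du)$ of $\mathbb E[p_{\lceil uT\rceil}\mid\theta]$.*

*Proof.* **Step 1: free information.** Fix $\delta>0$. Give the experimenter two extra observations,
$$Y=U+T^{-1/6}\xi,\qquad Y'=U+(\delta T)^{-1/2}\xi',$$
where $\xi,\xi'$ are independent standard normal vectors. The allocation rule ignores them. With $\mathcal D'=(H^+,Y,Y')$, we have $\mathbb E[\Delta_T]\ge\mathbb E[\Delta(\mathcal D')]$ and $s_e^2(\mathcal D')\le2/(\delta T)$.

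Let $t_1$ be the largest $t\ge0$ with $\operatorname{dist}(X_{\rm pop},\operatorname{span}X_{1:t})^2\ge T^{-1/3}$. Then $\liminf t_1/T\ge u^*$. Set
$$\mathcal D=(R_{1:t_1},\,I_{1:\min\{t_1+L,T\}},\,Y).$$
The arms listed here depend on no rewards other than $R_{1:t_1}$. Without $Y$, the posterior covariance of $U$ is at least $cT^{-1/3}$ times the identity, by the choice of $t_1$ and the boundedness of $\Sigma^{-1}$. The observation $Y$ adds precision $T^{1/3}$. Hence $s_e^2(\mathcal D)\ge cT^{-1/3}$.

Let $I^e_{1:T}$ be a completion of the arm sequence in $\mathcal D$ that minimizes the final posterior variance of $h_e$. Call the minimum $v_e$. It is $\mathcal D$-measurable, and $v_e\le s_e^2(\mathcal D')$.

**Step 2: from regret to variance.** Let $\tilde e=\operatorname{top}(Y)$ and $\hat e=\operatorname{top}(m(\mathcal D'))$. By Lemma 1,
$$\Delta(\mathcal D')\ge\sum_e\Delta^e(\mathcal D')\mathbf 1\{\tilde e=e\}-\frac2{\delta T}\sum_eg_e(\mathcal D')\mathbf 1\{\tilde e=e\ne\hat e\}.$$
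By (7), (8) and Lemma 3, the last term has expectation $o(1/T)$. Applying Lemma 2, and then (7) and (8), gives
$$\mathbb E[\Delta_T]\ge\tfrac12\sum_e\mathbb E\big[v_eg_e(\mathcal D)\mathbf 1\{\tilde e=e\}\big]-o(1/T)=\tfrac\kappa2\,\mathbb E_{\mathbb Q}[v_J]-o(1/T).\tag{11}$$
This holds for every fixed $\delta$. It therefore holds along some sequence $\delta_T\to0$, which we now use.

**Step 3: passage to the limit.** For a positive definite operator $P$, we have $\langle b,P^{-1}b\rangle\ge2\langle b,z\rangle-\langle z,Pz\rangle$. Apply this to the precision under $I^e_{1:T}$, where $e=\{i,j\}$. Take $z$ with blocks $\sigma^2y_i/T$ and $-\sigma^2y_j/T$, and zeros elsewhere. The prior, $Y$ and $Y'$ contribute precision $o(T)$. Thus, uniformly over bounded $y_i,y_j$,
$$\frac{Tv_e}{\sigma^2}\ge\sum_{l\in e}\Big(2\langle y_l,X_{\rm pop}\rangle-\frac1T\sum_t\mathbf 1\{I_t^e=l\}\langle y_l,X_t\rangle^2\Big)-o(1).$$

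Define $q_i^T(u)=\mathbb Q(I^J_{\lceil uT\rceil}=i\mid\theta)$. Pass to a subsequence that attains $\liminf T\,\mathbb E[\Delta_T]$ and along which $q^T$ converges weakly to an allocation process $q$. Let each $y_i$ be a finitely valued function of $\theta$. Since $X_{\lceil uT\rceil}\to x(u)$ boundedly and almost everywhere, along this subsequence
$$\liminf_T\frac T{\sigma^2}\,\mathbb E_{\mathbb Q}[v_J]\ge\mathbb E_{\mathbb Q}\sum_{i\in J}\Big(2\langle y_i,X_{\rm pop}\rangle-\int q_i\langle y_i,x\rangle^2\Big).$$
Choose each $y_i$ optimally among the first $n$ elements of a dense sequence starting at zero. By (4) and monotone convergence, the right side increases to $\Psi(q)$. With (11), this proves the bound.

**Step 4: measurability.** Fix $\eta>0$. For large $T$ and $u<u^*+\ell-\eta$, we have $I^J_{\lceil uT\rceil}=I_{\lceil uT\rceil}$. Hence $q^T(u)=\mathbb E[p_{\lceil uT\rceil}\mid\theta]$, which is $\mathcal F_{u-\ell+\eta}$-measurable. This measurability condition defines a closed subspace, so it passes to $q$.

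The subspaces $L^2(\mathcal F_u,\mathbb Q)$ increase with $u$ inside a separable Hilbert space. They are therefore right-continuous outside a countable set of times. Letting $\eta\downarrow0$ completes the proof. ∎

Suppose $q$ has the measurability in Proposition 2, and put
$$\bar q(u)=\mathbb E_{\mathbb Q}[q(u)\mid\mathcal F_{u^*},J].\tag{12}$$
Then $\bar q=q$ before time $u^*+\ell$. After that time, $J$ is $\mathcal F_{u-\ell}$-measurable. So $\bar q$ is admissible. Since $S$ is a supremum of affine functions, Jensen's inequality gives $\Psi(q)\ge\Psi(\bar q)\ge\Psi^*$. This proves the lower bound in Theorem 3.

### F.4 The Upper Bound

For $a\in\mathcal W$, let $a_t=\int_{(t-1)/T}^{t/T}a$. Let $\bar a$ and $\bar x$ be the step functions with values $Ta_t$ and $X_t$. Then $\bar a\to a$ in $L^2$, and $\|x-\bar x\|_{L^2}=O(T^{-1/2})$. Since $X_{\rm pop}-\sum_ta_tX_t=\int(a-\bar a)(x-\bar x)$, we obtain
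$$\Big\|X_{\rm pop}-\sum_ta_tX_t\Big\|=o(T^{-1/2}),\qquad T\sum_ta_t^2\le\int a^2,\qquad\max_tTa_t^2\to0.\tag{13}$$

**Lemma 4.** *Suppose $p_{t,i}\ge c/\sqrt T$ for all $t$ and $i$. Let $\mathbb M$ be any of $\mathbb P$, $\mathbb P^e$ or $\mathbb Q$.*

1. *For any $y\in\mathbb X$ and numbers $a_1,\dots,a_n$, some function of $(I_{1:n},R_{1:n})$ estimates $\langle\theta^{(i)},y\rangle$ with mean squared error under $\mathbb M$ at most*
$$C\Big(\Big\|y-\sum_{t\le n}a_tX_t\Big\|^2+\sqrt T\sum_{t\le n}a_t^2\Big).$$
*The same bound holds for $\mathbb E_{\mathbb M}\operatorname{Var}(\langle\theta^{(i)},y\rangle\mid H^+)$. This last quantity tends to zero for $y\in\mathbb X_1$, and is $O(T^{-1/2})$ for $y=X_{\rm pop}$.*
2. *If $\liminf n/T\ge u$, every bounded $\mathcal F_u$-measurable variable is an $L^1(\mathbb M)$ limit of functions of $(I_{1:n},R_{1:n})$.*
3. *For a bounded function $G$ of $\theta$ and almost every $u$, $\mathbb E_{\mathbb M}[G\mid H_{\lceil uT\rceil}]\to\mathbb E_{\mathbb M}[G\mid\mathcal F_{u-\ell}]$ in $L^1(\mathbb M)$.*

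*Proof.* Use the estimator $\sum_{t\le n}c_tR_t$, with $c_t$ as in Section F.2. Given $\theta$, the terms $c_tR_t-a_t\langle\theta^{(i)},X_t\rangle$ are martingale differences. Also $\mathbb E_{\mathbb M}\langle\theta^{(i)},z\rangle^2\le C\|z\|^2$ for every $z$. This gives the error bound, and (10) gives the variance bound. For $y=X_{\rm pop}$, use (13).

For $y=\int_0^{u'}x$, take $a_t=1/T$ for $t\le u'T$. The bound then tends to zero. These vectors, for $u'<u$, span a dense subspace of $\mathbb X_u$, which completes part 1. Part 2 follows because bounded continuous functions of finitely many such coordinates are dense in $L^1(\mathcal F_u)$.

For part 3, write $G_u=\mathbb E_{\mathbb M}[G\mid\mathcal F_u]$ and $H=H_{\lceil uT\rceil}$. For $\eta>0$ and large $T$, the history $H$ is independent of $\theta$ given $\mathcal F_{u-\ell+\eta}$. Hence
$$\big\|\mathbb E_{\mathbb M}[G\mid H]-G_{u-\ell}\big\|_1\le\|G_{u-\ell+\eta}-G_{u-\ell}\|_1+\big\|\mathbb E_{\mathbb M}[G_{u-\ell}\mid H]-G_{u-\ell}\big\|_1 .$$
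The second term vanishes by part 2. The first vanishes as $\eta\downarrow0$, except at countably many $u$. ∎

**Proposition 3.** *Suppose a sequence of rules satisfies*
$$p_{t,i}\ge c/\sqrt T,\qquad\mathbb E_{\mathbb Q}\big[\mathbf 1\{i\in J\}\,p_{t,i}^{-2}\big]\le C\qquad\text{for all }t,i.\tag{14}$$
*Suppose also that $p_{\lceil uT\rceil}\to p(u)$ in $\mathbb Q$-probability for almost every $u$, where $p$ is $\sigma(\mathcal F_{u^*},J)$-measurable. For a finite nonempty set $\mathcal W_0\subset\mathcal W$, put*
$$\Gamma=\sum_{i\in J}\min_{a\in\mathcal W_0}\int a^2/p_i .$$
*Then $\limsup_TT\,\mathbb E[\Delta_T]\le\frac12\kappa\sigma^2\,\mathbb E_{\mathbb Q}\Gamma$.*

*Proof.* By (14) and Fatou's lemma, $\Gamma$ is integrable. Posterior quantities without an argument refer to $H^+$.

**Step 1: the final variance.** We claim that
$$\mathbb E_{\mathbb Q}\big(Ts_J^2-\sigma^2\Gamma\big)_+\to0.\tag{15}$$
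For each arm $i$, choose any $a\in\mathcal W_0$, and set
$$c^i_t=a_t\mathbf 1\{I_t=i\}/p_{t,i},\qquad\zeta_i=X_{\rm pop}-\sum_tc_t^iX_t .$$
Then $U_i=\sum_tc_t^i(R_t-W_t)+\langle\theta^{(i)},\zeta_i\rangle$. The posterior covariance of $W_{1:T}$ is at most $\sigma^2$ times the identity, and different arms use disjoint periods. Therefore
$$s_e\le\sigma\Big(\sum_{i\in e}\sum_t(c^i_t)^2\Big)^{1/2}+\sum_{i\in e}\operatorname{Var}(\langle\theta^{(i)},\zeta_i\rangle\mid H^+)^{1/2}.$$
There are finitely many choices of weights. So it suffices to prove the following limits in $L^1(\mathbb Q)$ on the event $\{i\in J\}$:
$$\text{(a)}\ \ T\sum_t(c_t^i)^2\to\int a^2/p_i,\qquad\text{(b)}\ \ T\operatorname{Var}(\langle\theta^{(i)},\zeta_i\rangle\mid H^+)\to0 .$$
All expectations in this step are restricted to $\{i\in J\}$. This event depends only on $\theta$, so martingale properties are preserved. Fix $\delta>0$, and call period $t$ *thin* if $p_{t,i}<\delta$. By (14), $\mathbb E_{\mathbb Q}[\mathbf 1\{t\text{ thin}\}/p_{t,i}]\le C\delta$.

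For (a), compare the sum with $T\sum_ta_t^2/p_{t,i}$. Thin periods contribute at most $C\delta$ in expectation to each sum. Over the other periods, the difference is a martingale with variance at most $\delta^{-4}\sum_t(Ta_t^2)^2$, which vanishes by (13). Next,
$$T\sum_ta_t^2/p_{t,i}=\int\bar a(u)^2/p_{\lceil uT\rceil,i}\,du\ \to\ \int a^2/p_i\quad\text{in }L^1(\mathbb Q).$$
This holds because $\bar a^2\to a^2$ in $L^1$, while the reciprocals converge in probability and are bounded in $L^2(\mathbb Q)$ uniformly in $u$. Letting $\delta\downarrow0$ proves (a).

For (b), by (13) we may replace $\zeta_i$ by the martingale $\sum_t(a_t-c_t^i)X_t$. The range of $x$ is relatively compact. Hence some finite-dimensional subspace $F\subset\mathbb X_1$, independent of $T$, is within $\delta$ of every $X_t$. Split the martingale into three parts.

- The sum over thin periods has mean square at most $C\delta/T$.
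- The component of the remaining sum orthogonal to $F$ has mean square at most $\sum_ta_t^2\delta^2/\delta\le C\delta/T$.
- The component of the remaining sum in $F$ has increments bounded by $C|a_t|/\delta$. Its fourth moment is therefore $O(T^{-2})$ for fixed $\delta$.

The posterior covariance is bounded, so the first two parts contribute at most $C\delta$ to (b). On $F$, the norm of the posterior covariance of $\theta^{(i)}$ tends to zero in probability, by Lemma 4. By Cauchy–Schwarz, the third part contributes $o(1)$. This proves (b), and hence (15).

**Step 2: an intermediate time.** We find a time at which $J$ and $\Gamma$ can be estimated but the variance of $h_e$ is still much larger than $1/T$. Define
$$V_n=\min_{b\in\mathbb R^n}\Big\{\Big\|X_{\rm pop}-\sum_{t\le n}b_tX_t\Big\|^2+\|b\|^2\Big\}=X_{\rm pop}^\top\Big(\mathrm{Id}+\sum_{t\le n}X_tX_t^\top\Big)^{-1}X_{\rm pop}.$$
By (13), $V_T=O(1/T)$. Also $V_n\ge V_{n-1}/(1+\|X_n\|^2)$. Let $t_2$ be the first $n$ with $V_n\le T^{-3/4}$, and let $\mathcal D=(I_{1:t_2},R_{1:t_2})$. Then $\liminf t_2/T\ge u^*$. Comparison with observing every arm in every period up to $t_2$ gives
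$$s_e^2(\mathcal D)\ge cV_{t_2}\ge cT^{-3/4}.$$

By Lemma 4, some $\mathcal D$-measurable $\hat U$ has mean squared error $O(T^{-1/4})$ under every $\mathbb P^e$. Put $\tilde e=\operatorname{top}(\hat U)$ and $\hat e=\operatorname{top}(m(H^+))$. By (8) and Lemmas 3 and 4, $\mathbb Q(\tilde e=\hat e=J)\to1$.

Fix $M,\eta>0$. By part 2 of Lemma 4 and the consistency of $\tilde e$, there are $\mathcal D$-measurable variables $\tilde\Gamma\in[0,M]$ that converge to $\min\{\Gamma,M\}$ in $L^1(\mathbb Q)$. Set $v=\sigma^2(\tilde\Gamma+\eta)/T$.

**Step 3: from variance to regret.** Let $G$ be the event $\{\hat e=\tilde e,\ s_{\tilde e}^2\le v\}$. By Lemma 1,
$$\Delta(H^+)\le\sum_e\Delta^e\,\mathbf 1\{\tilde e=e,\ s_e^2\le v\}+\sum_es_e^2\rho_e\,\mathbf 1\{G^c\text{ or }e\ne\hat e\}.$$
Since $v/s_e^2(\mathcal D)\to0$ uniformly, Lemma 2, (7) and (8) bound the expectation of the first sum by
$$\tfrac\kappa2\,\mathbb E_{\mathbb Q}[v]+o(1/T)\le\frac{\kappa\sigma^2}{2T}\big(\mathbb E_{\mathbb Q}\Gamma+\eta+o(1)\big).$$
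By (7), the second sum has expectation $\kappa\,\mathbb E_{\mathbb Q}[s_J^2\mathbf 1\{G^c\text{ or }J\ne\hat e\}]$. By (15) and Step 2, the part of this event on which $\Gamma\le M$ has vanishing probability. Using (15) again, the expectation is at most
$$\frac{\kappa\sigma^2}T\big(\mathbb E_{\mathbb Q}[\Gamma\mathbf 1\{\Gamma>M\}]+o(1)\big).$$
Let $M\to\infty$ and $\eta\to0$. ∎

**Proof of Theorem 3.** Only the upper bound remains. Take an admissible $p$. By (12), we may assume it is $\sigma(\mathcal F_{u^*},J)$-measurable. Put $p^\delta=(1-\delta)p+\delta/k$, and use the rule
$$p_t=\mathbb E_{\mathbb Q}\Big[T\int_{(t-1)/T}^{t/T}p^\delta(u)\,du\ \Big|\ H_t\Big].$$
Its probabilities are at least $\delta/k$, so (14) holds. Lebesgue differentiation in $L^1(\mathbb Q)$ and part 2 of Lemma 4 give $p_{\lceil uT\rceil}\to p^\delta(u)$ for almost every $u$.

Apply Proposition 3 with sets $\mathcal W_0$ increasing to a dense subset of $\mathcal W$. This gives
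$$\limsup_TT\,\mathbb E[\Delta_T]\le\tfrac12\kappa\sigma^2\Psi(p^\delta)\le\tfrac12\kappa\sigma^2\Psi(p)/(1-\delta).$$
Let $\delta\downarrow0$ and minimize over $p$. ∎

### F.5 Proof of Theorem 4

Let $Z(u)=\sum_i\sqrt{\pi_i(u-\ell)}$ and $p_i^*(u)=\sqrt{\pi_i(u-\ell)}/Z(u)$. After time $u^*+\ell$, this process puts mass $1/2$ on each arm of $J$. It is therefore $\sigma(\mathcal F_{u^*},J)$-measurable.

By (2), STS satisfies (14). By part 3 of Lemma 4, its probabilities converge to $p^*$. Also
$$\mathbb E_{\mathbb Q}\sum_{i\in J}\frac1{p_i^*(u)}=\mathbb E_{\mathbb Q}Z(u)^2=2K(u-\ell).\tag{16}$$
Proposition 3 with $\mathcal W_0=\{w\}$ now gives the upper bound for STS in every environment.

For the matching lower bound, take any admissible $p$. Whenever $\pi_i(u-\ell)>0$, we have $\pi_i(u-\ell)/p_i^*(u)^2=Z(u)^2$. Conditioning on $\mathcal F_{u-\ell}$ therefore gives
$$\mathbb E_{\mathbb Q}\sum_{i\in J}\frac{p_i(u)}{p_i^*(u)^2}\le\mathbb E_{\mathbb Q}Z(u)^2.\tag{17}$$
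Taking $p$ uniform here shows that $b_i=w/p_i^*$ is almost surely in $L^2[0,1]$ for $i\in J$.

Every $a\in\mathcal W$ satisfies $\int ab_i=\int wb_i$. For drift this is immediate. For blocks it holds because $b_i$ is constant on each block. The inequality $a^2/p_i\ge2ab_i-p_ib_i^2$ thus yields
$$S(p_i)\ge\int w^2\Big(\frac2{p_i^*}-\frac{p_i}{(p_i^*)^2}\Big).$$
By (16) and (17), $\Psi(p)\ge2\int w(u)^2K(u-\ell)\,du$. Theorem 3 now gives (5).

Uniform randomization uses no rewards, so we may analyze it with $L=T$. Propositions 2 and 3 then both apply with the constant process $1/k$. Its cost is $\Psi=2k\min_{a\in\mathcal W}\int a^2$. ∎

### F.6 Proof of Theorem 1

**Step 1: the limiting allocation.** DTS plays arm $i$ with probability
$$p_{t,i}=\alpha_{t,i}\Big(\beta_t+(1-\beta_t)\sum_{j\ne i}\frac{\alpha_{t,j}}{1-\alpha_{t,j}}\Big).$$
Hence $\beta\alpha_{t,i}\le p_{t,i}\le\alpha_{t,i}/(1-\max_j\alpha_{t,j})$.

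Let $\alpha_i(u)=\mathbb P(I^*=i\mid\mathcal F_u)$, and fix $u'<u^*$. Then $\alpha_i(u')>0$ almost surely, and $\alpha_{t,i}=\mathbb E[\alpha_i(u')\mid H_t]$ for $t\le u'T$. Let $\tau_i$ be the first time that $\alpha_{t,i}<T^{-1/2}$. Optional stopping gives $\mathbb E[\alpha_i(u')\mathbf 1\{\tau_i\le u'T\}]\le T^{-1/2}$, so $\mathbb P(\tau_i\le u'T)\to0$.

Consider the rule that switches from DTS to uniform sampling at time $\min_i\tau_i$. It satisfies the hypothesis of Lemma 4, and it agrees with DTS up to time $u'T$ with probability tending to one. Hence, under DTS, $\alpha_{\lceil uT\rceil}\to\alpha(u)$ in $\mathbb P$-probability for almost every $u<u'$.

On $\sigma(\mathcal F_{u'},H_{\lfloor u'T\rfloor})$, the measure $\mathbb Q$ has density $\kappa^{-1}\sum_e\rho_e(\mathcal F_{u'})$ with respect to $\mathbb P$. This density does not depend on $T$, so the convergence also holds under $\mathbb Q$. The process $q$ in Proposition 2 therefore satisfies
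$$q_i(u)\le\frac{\alpha_i(u)}{1-\max_j\alpha_j(u)}\qquad\text{for almost every }u<u^*.$$
In Example 1, the right side is constant on blocks. In both environments, (4) and (7) then give
$$\liminf_TT\,\mathbb E[\Delta_T]\ge\frac{\sigma^2}2\int_0^{u^*}\mathbb E\Big[\big(1-\max_j\alpha_j(u)\big)\sum_i\frac{\rho_i(\mathcal F_u)}{\alpha_i(u)}\Big]du.\tag{18}$$

**Step 2: bounding the integrand.** Given $\mathcal F_u$, the values are independent $N(m_i,\varepsilon^2)$ variables, where $\varepsilon=\varepsilon(u)>0$. The means $m_i$ are i.i.d. $N(0,s_0^2-\varepsilon^2)$. For $j\ne i$, (9) gives
$$0\le\mathbb E[(U_i-U_j)\mathbf 1\{I^*=i\}\mid\mathcal F_u]\le(m_i-m_j)\alpha_i+2\varepsilon^2\rho_i .$$
Write $m_{(1)}\ge m_{(2)}\ge\cdots$ for the ordered means. Then $\rho_i/\alpha_i\ge(m_{(1)}-m_i)/(2\varepsilon^2)$. If $m_{(1)}-m_{(2)}\le\varepsilon$, then $\max_j\alpha_j\le\Phi(1/\sqrt2)<4/5$, where $\Phi$ is the standard normal distribution function. The integrand in (18) is thus at least
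$$\frac1{10\varepsilon^2}\,\mathbb E\Big[\mathbf 1\{m_{(1)}-m_{(2)}\le\varepsilon\}\sum_i(m_{(1)}-m_i)\Big].\tag{19}$$

Suppose $\varepsilon^2\le s_0^2/2$. With probability at least $c_k\varepsilon/s_0$, the top two means are within $\varepsilon$ of each other and the third is at least $s_0$ below them. So (19) is at least $c_k/\varepsilon$, after adjusting $c_k$.

**Step 3: the three cases.** For part 1, only $\int_u^1\langle\theta^{(i)},x\rangle$ remains uncertain at time $u$. Hence $\varepsilon(u)\le C(1-u)$, and the integral in (18) diverges.

For part 2, $\varepsilon(u)\le\lambda$ for every $u\in(0,6/7)$, because $U_i-\theta_{i,1}$ has variance at most $\lambda^2$. Also $s_0\ge1$ and $\kappa\le\sqrt{2\log k}/(2s_0)$, as shown in Section F.2. The claim follows.

For part 3, consider the first day. As $k\to\infty$, the gap $m_{(1)}-m_{(2)}$ tends to zero in probability. With probability tending to one, the sum in (19) is at least $c_\lambda k\sqrt{\log k}$. The same bound on $\kappa$ completes the proof. ∎

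### F.7 Proof of Proposition 1

Rescale so that $s_0=1$. Put $\tau=\sqrt{2\log k}$ and $m_i=\mathbb E[U_i\mid\mathcal F_u]$. By Lemma 1, $2\kappa=\mathbb E\max_iU_i=k^{o(1)}$.

**Upper bound.** Let $b=\tau/(2-r)$. By Cauchy–Schwarz,
$$2K(u)\le\mathbb E_{\mathbb Q}\sum_{i\in J}\sum_le^{b(m_l-m_i)}.$$
Under $\mathbb Q$, the tied value $y$ has density $\kappa^{-1}\binom k2\varphi(y;1)^2\Phi(y)^{k-2}$. The other values are independent standard normals conditioned to lie below $y$. Given $U$, the $m_l$ are independent $N(rU_l,r(1-r))$ variables.

For fixed $\eta\in(0,1)$, the factor $\Phi((1-\eta)\tau)^{k-2}$ decays faster than any power of $k$. Hence $\mathbb E_{\mathbb Q}e^{-bry}\le e^{-br\tau}k^{o(1)}$. Each term with $l\notin J$ therefore has expectation at most
$$\exp\big(b^2r/2+b^2r(1-r)/2-br\tau\big)\,k^{o(1)}=k^{-r/(2-r)+o(1)}.$$
Each term with $l\in J$ has expectation at most $e^{b^2r(1-r)}\le k^{(2-2r)/(2-r)}$. Summing gives the upper bound in (6).

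**Lower bound.** By (7),
$$K(u)=\frac1{2\kappa}\,\mathbb E\Big(\sum_i\sqrt{\rho_i}\Big)^2,\qquad\rho_i=\mathbb E\Big[\varphi\Big(\max_{j\ne i}U_j-m_i;\,1-r\Big)\,\Big|\,\mathcal F_u\Big].$$
Two events hold with probability tending to one. First, given $\mathcal F_u$, the two largest values are both within 1 of $\tau$ with conditional probability at least $1/2$. Second, by binomial concentration, at least $k^{1-r/(2-r)^2-o(1)}$ arms have $m_i$ within 1 of $r\tau/(2-r)$.

On these events, each such arm has $\rho_i\ge k^{-4(1-r)/(2-r)^2-o(1)}$. The exponent of $K(u)$ is therefore at least
$$2-\frac{2r+4(1-r)}{(2-r)^2}-o(1)=\frac{2-2r}{2-r}-o(1).\qquad∎$$
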